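\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Iteration and Stochastic First-order Oracle Complexities of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of stochastic gradient descent (SGD) on a smooth nonconvex function is governed jointly by the learning rate and the batch size. Imaizumi and Iiduka bounded the iteration and stochastic first-order oracle (SFO) complexities of SGD for one constant and three decaying learning rates. For each rate, they derived a convergence bound, solved it for the number of iterations, and optimized the result over the batch size. Here, we prove their complexity theorem without these three stages. A step whose learning rate is below an explicit threshold loses at most half of its descent to noise, and this gives the number of iterations directly. We also recover their convexity results and critical batch sizes, for all four rates at once, from the fact that the SFO bound is the perspective of a convex function. The complexity theorem holds as they stated it. Two points in their supporting theorems are false as printed, and we correct both.
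\end{abstract}

\section{Introduction}
\subsection{Background}
Stochastic gradient descent (SGD) \citep{rm} minimizes a function $f$ by stepping against an average of $b$ stochastic gradients. For smooth nonconvex $f$, the usual goal is an $\epsilon$--approximation, meaning that the first $K$ iterates satisfy
\begin{align}\label{e_app}
M_K := \min_{0 \leq k < K} \mathbb{E}\left[\|\nabla f(\bm{\theta}_k)\|^2\right] \leq \epsilon^2 .
\end{align}
Such a run makes $N = Kb$ calls to the stochastic first-order oracle (SFO). Ghadimi and Lan \citep{gl} showed that $O(1/\epsilon^4)$ calls suffice with a tuned learning rate, and Ghadimi, Lan, and Zhang \citep{glz} obtained this order with large batches.

Shallue et al.\ \citep{shallue} observed experimentally that enlarging the batch saves iterations only up to a point. Imaizumi and Iiduka \citep{ii} studied this effect for the learning rates $\alpha_k = \alpha(\lfloor k/T\rfloor+1)^{-a}$ in the four cases $a = 0$, $a \in (0,\frac12)$, $a = \frac12$, and $a \in (\frac12,1)$. Their analysis ends in a theorem giving the iteration and SFO complexities at the \emph{critical batch size}, the minimizer of their bound on $N$ \citep[Theorem 3.4]{ii}. We refer throughout to the arXiv version of \citep{ii}, and our Theorems \ref{thm:1}--\ref{thm:4} are numbered like their counterparts there.

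\subsection{Motivation}
The proof in \citep{ii} starts from the standard descent inequality and then passes through three stages, each carried out separately for the four cases.
\begin{enumerate}
\item Bound $M_K$ by a function of $K$ and $b$.
\item Set the bound equal to $\epsilon^2$ and solve for $K = K(b)$.
\item Differentiate $K(b)$ and $N(b) = bK(b)$ twice, which takes sixteen formulas, and substitute the resulting batch size.
\end{enumerate}
The shortest treatments that we know of are due to Umeda and Iiduka. They handle the first stage with a weighted average, valid for general schedules \citep[Lemma 2.1]{ui1}. They handle the other two for a constant learning rate, by solving for $K(b)$ and computing $N'$ and $N''$ \citep[Proposition 2]{ui2}. Similar calculations appear for line searches \citep{ti} and on Riemannian manifolds \citep{oi}.

On this route, the noise term depends on $K$ in a way that changes with the schedule, so each schedule gives a new inequality to solve and a new function to differentiate. Our aim is to remove that repetition.

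\subsection{Contribution}
\subsubsection{One upper bound for four learning rates}
All four bounds in \citep{ii} have the form
\begin{align}\label{form}
M_K \leq \frac{C_1 + P/b}{K^r} + \frac{Q}{b},
\end{align}
with $(r,P,Q)$ as in Table \ref{table:1}. We prove them by weighted averaging, as in \citep{gl,ui1} (Theorem \ref{thm:1}). The constant $D_2$ printed in \citep{ii} has one factor of $\alpha$ too many. Section \ref{sec:4.1} shows that the bounds fail with that value.

\begin{table}[ht]
\centering
\caption{Parameters in (\ref{form}) and critical batch sizes ($C_1$, $C_2$, and $D_2$ are defined in (\ref{constants}))}\label{table:1}
\medskip
\begin{tabular}{llcccl}
\toprule
\multicolumn{2}{l}{Learning Rate} & $r$ & $P$ & $Q$ & Critical Batch Size $b^\star$\\
\midrule
Constant & $a = 0$ & $1$ & $0$ & $C_2$ & $\dfrac{2C_2}{\epsilon^2}$\\[3mm]
Decay 1 & $a \in (0,\frac12)$ & $a$ & $\dfrac{D_2}{1-2a}$ & $0$ & $\dfrac{(1-a)D_2}{a(1-2a)C_1}$\\[3mm]
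Decay 2 & $a = \frac12$ & $\frac12$ & $D_2$ & $D_2$ & $\dfrac{3C_1+\epsilon^2+\sqrt{(9C_1+\epsilon^2)(C_1+\epsilon^2)}}{2C_1\epsilon^2}\,D_2$\\[3mm]
Decay 3 & $a \in (\frac12,1)$ & $1-a$ & $\dfrac{2aD_2}{2a-1}$ & $0$ & $\dfrac{2a^2D_2}{(1-a)(2a-1)C_1}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Critical batch size from one convex function}
Solving (\ref{form}) for $K$ gives $K(b) = \phi(1/b)$, where $\phi$ is increasing and convex. Thus $N(b) = b\,\phi(1/b)$ is the perspective of $\phi$, and its convexity is an instance of a classical fact \citep[Section 3.2.6]{bv}. One logarithmic derivative then gives every entry in the last column of Table \ref{table:1} (Theorems \ref{thm:2} and \ref{thm:3}). This replaces the sixteen formulas. It also finds a critical batch size for $a = \frac12$, where \citep{ii} asserts that $N'$ has no zero (Section \ref{sec:4.2}).

\subsubsection{Iteration and SFO complexities by counting steps}
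Our main simplification is a proof of the complexity theorem (Theorem \ref{thm:4}) that uses none of the three stages. Put $w_k := \alpha_k/\alpha$ and $\tau := \epsilon^2 b/(2C_2)$. Until (\ref{e_app}) holds, a step with $w_k \leq \tau$ loses at most half of its guaranteed descent to noise. The noise from all other steps is bounded independently of $K$. As a result, (\ref{e_app}) holds as soon as
\begin{align}\label{count}
K^{1-a} \geq \frac{2C_1}{\epsilon^2} + R(\tau),
\quad\text{where}\quad
R(\tau) := \frac{1}{\tau}\sum_{k \geq 0 \colon w_k > \tau} w_k^2 .
\end{align}
The four complexities can be read off from the size of $R(\tau)$ (Table \ref{table:2}). The entire proof consists of Appendices \ref{a_0} and \ref{a_4}.

\begin{table}[ht]
\centering
\caption{Iteration and SFO complexities obtained from (\ref{count}) ($c > 0$ is any constant)}\label{table:2}
\medskip
\begin{tabular}{lllll}
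\toprule
Learning Rate & Batch Size $b$ & $R(\tau)$ & Iterations $\mathcal{K}_\epsilon$ & SFO Calls $\mathcal{N}_\epsilon$\\
\midrule
Constant & $\lceil 2C_2/\epsilon^2\rceil$ & $0$ & $O(\epsilon^{-2})$ & $O(\epsilon^{-4})$\\
Decay 1 & $\lceil c\rceil$ & $O(\epsilon^{-2(1-a)/a})$ & $O(\epsilon^{-2/a})$ & $O(\epsilon^{-2/a})$\\
Decay 2 & $\lceil c/\epsilon^2\rceil$ & $O(1)$ & $O(\epsilon^{-4})$ & $O(\epsilon^{-6})$\\
Decay 3 & $\lceil c\rceil$ & $O(\epsilon^{-2})$ & $O(\epsilon^{-2/(1-a)})$ & $O(\epsilon^{-2/(1-a)})$\\
\bottomrule
\end{tabular}
\end{table}

The tools are old. The descent inequality is that of Ghadimi and Lan \citep[(2.11)]{gl}; we reprove it and claim no improvement to it. Counting steps of sufficient decrease is the standard analysis of gradient descent \citep[Section 1.2.3]{nesterov}. Splitting a sum at a threshold is the textbook way to show that $\alpha_k \to 0$ and $\sum \alpha_k = \infty$ imply $\sum_{k<K}\alpha_k^2/\sum_{k<K}\alpha_k \to 0$. Yang et al.\ \citep{yang} also treat the early steps of SGD separately, using a threshold set by the smoothness constant. Our contribution is to shorten the proofs of the results of \citep{ii} by means of the threshold $\tau$ and the function $\phi$.

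\section{Nonconvex Optimization and SGD}
\subsection{Nonconvex optimization}
The objective is an empirical loss $f = \frac1n\sum_{i=1}^n f_i$ on the Euclidean space $\mathbb{R}^d$, although the proofs never use the finite-sum structure. Iteration indices start at $0$, and $\mathbb{E}$ is the total expectation. Bounds written with $O(\cdot)$ hold for $\epsilon \in (0,1]$, with constants independent of $\epsilon$, $n$, and $d$.

\subsection{SGD}
\subsubsection{Conditions and algorithm}
Given an initial point $\bm{\theta}_0$, an integer $b \geq 1$, and an oracle $\mathsf{G}$, SGD computes
\begin{align}\label{sgd}
\bm{\theta}_{k+1} := \bm{\theta}_k - \alpha_k \nabla f_{B_k}(\bm{\theta}_k),
\qquad
\nabla f_{B_k}(\bm{\theta}_k) := \frac1b\sum_{i=1}^b \mathsf{G}_{\xi_{k,i}}(\bm{\theta}_k).
\end{align}
We work under the conditions of \citep{ii}.
\begin{enumerate}
\item[(C1)] The gradient $\nabla f$ is $L$--Lipschitz, $f \geq f_\star$ on $\mathbb{R}^d$, and $f(\bm{\theta}_0) - f_\star \leq \Delta_0$.
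\item[(C2)] Given $\bm{\theta}_k$, each $\mathsf{G}_{\xi_{k,i}}(\bm{\theta}_k)$ has mean $\nabla f(\bm{\theta}_k)$, and its mean squared distance from $\nabla f(\bm{\theta}_k)$ is at most $\sigma^2$.
\item[(C3)] The samples $\xi_{k,1},\ldots,\xi_{k,b}$ are independent of one another and of all earlier samples.
\end{enumerate}
Since $L$, $\Delta_0$, and $\sigma^2$ are upper bounds, we take them to be positive. The restriction $b \leq n$ made in \citep{ii} is not needed.

\subsubsection{Learning rates}
Fix $\alpha \in (0,\frac2L)$, $T \geq 1$, and $a \in [0,1)$, and let
\begin{align*}
\alpha_k := \alpha w_k, \qquad w_k := \left(\lfloor k/T\rfloor + 1\right)^{-a}.
\end{align*}
The cases $a = 0$, $a \in (0,\frac12)$, $a = \frac12$, and $a \in (\frac12,1)$ are called \textbf{(Constant)}, \textbf{(Decay 1)}, \textbf{(Decay 2)}, and \textbf{(Decay 3)}, respectively. We use two properties of this schedule. First, $K^{-a} \leq w_k \leq 1$ for $k < K$, so
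\begin{align}\label{W}
W_K := \sum_{k<K} w_k \geq K^{1-a}.
\end{align}
Second, $\lfloor k/T\rfloor + 1$ takes each positive integer value at most $\lceil T\rceil$ times. The constants in our results are
\begin{align}\label{constants}
C_1 := \frac{2\Delta_0}{\alpha(2-L\alpha)}, \qquad
C_2 := \frac{L\sigma^2\alpha}{2-L\alpha}, \qquad
D_2 := \lceil T\rceil C_2 .
\end{align}
For $\Delta_0 = f(\bm{\theta}_0) - f_\star$, our $C_1$ is the number denoted by both $C_1$ and $D_1$ in \citep{ii}.

\section{Our Results}
Each theorem concerns the iteration (\ref{sgd}) under (C1)--(C3). The proofs are in the Appendix.

\subsection{Upper bound of the squared gradient norm}
\begin{theorem}[Upper bound of $M_K$]\label{thm:1}
For each of the four learning rates and all integers $K, b \geq 1$, inequality (\ref{form}) holds with the parameters $(r,P,Q)$ in Table \ref{table:1}.
\end{theorem}

These are the four bounds of \citep[Theorem 3.1]{ii}, with $D_2$ corrected. In every row of the table, $0 < r \leq 1$, $P, Q \geq 0$, and $P + Q > 0$. Moreover, $r < 1$ whenever $Q = 0$.

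\subsection{Number of iterations for an $\epsilon$--approximation}
\begin{theorem}[Number of iterations]\label{thm:2}
For $\epsilon > 0$ and real $b > Q/\epsilon^2$, define
\begin{align*}
K(b) := \left(\frac{C_1 b + P}{\epsilon^2 b - Q}\right)^{1/r}.
\end{align*}
\begin{enumerate}
\item[{\em (i)}] SGD with an integer batch size $b > Q/\epsilon^2$ satisfies (\ref{e_app}) for every integer $K \geq K(b)$.
\item[{\em (ii)}] The function $K(b)$ is strictly decreasing and convex.
\end{enumerate}
\end{theorem}

The rows of Table \ref{table:1} give the four functions of \citep[Theorem 3.2]{ii}. The hypothesis $D_1 > \epsilon^2$ made there is unnecessary.

\subsection{SFO complexity for an $\epsilon$--approximation}
\begin{theorem}[Critical batch size]\label{thm:3}
Let $N(b) := bK(b)$ for $b > Q/\epsilon^2$.
\begin{enumerate}
\item[{\em (i)}] The function $N$ is convex.
\item[{\em (ii)}] Its derivative has exactly one zero $b^\star$. This point minimizes $N$ and is determined by
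\begin{align}\label{cbs}
\frac{P}{C_1 b + P} + \frac{Q}{\epsilon^2 b - Q} = r .
\end{align}
\item[{\em (iii)}] For each of the four learning rates, $b^\star$ has the value in Table \ref{table:1}.
\end{enumerate}
\end{theorem}

For \textbf{(Constant)}, \textbf{(Decay 1)}, and \textbf{(Decay 3)}, the formulas for $b^\star$ agree with \citep[Theorem 3.3(ii)]{ii}. The proofs of Theorems \ref{thm:2}(ii) and \ref{thm:3} work for any positive value of $D_2$, including the one printed in \citep{ii}.

\subsection{Iteration and SFO complexities}
Let $\mathcal{K}_\epsilon$ be the supremum of $\inf\{K \colon M_K \leq \epsilon^2\}$ over all functions and oracles satisfying (C1)--(C3) with the given $\Delta_0$, $L$, $\sigma^2$, and $b$. Let $\mathcal{N}_\epsilon := b\,\mathcal{K}_\epsilon$. The definition in \citep{ii}, which follows \citep{arjevani}, uses the criterion $\min_{k<K}\mathbb{E}[\|\nabla f(\bm{\theta}_k)\|] \leq \epsilon$. By Jensen's inequality, (\ref{e_app}) implies that criterion, so our bounds apply to both definitions.

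\begin{theorem}[Iteration and SFO complexities]\label{thm:4}
For every $\epsilon > 0$ and every batch size, each positive integer $K$ satisfying (\ref{count}) satisfies (\ref{e_app}). In particular, fix any $c > 0$ and choose $b$ as in Table \ref{table:2}. Then
\begin{align*}
(\mathcal{K}_\epsilon, \mathcal{N}_\epsilon) =
\begin{dcases}
\left(O(\epsilon^{-2}),\ O(\epsilon^{-4})\right) & \textbf{(Constant)}\\
\left(O(\epsilon^{-2/a}),\ O(\epsilon^{-2/a})\right) & \textbf{(Decay 1)}\\
\left(O(\epsilon^{-4}),\ O(\epsilon^{-6})\right) & \textbf{(Decay 2)}\\
\left(O(\epsilon^{-2/(1-a)}),\ O(\epsilon^{-2/(1-a)})\right) & \textbf{(Decay 3)}
\end{dcases}
\end{align*}
where the implied constants depend only on $C_1$, $C_2$, $T$, $a$, and $c$.
\end{theorem}

This contains \citep[Theorem 3.4]{ii}, with batch sizes rounded up to integers. For \textbf{(Constant)}, our batch size is $\lceil b^\star\rceil$. For \textbf{(Decay 1)} and \textbf{(Decay 3)}, $b^\star$ does not depend on $\epsilon$, so we may take $c = b^\star$. For \textbf{(Decay 2)}, the batch size prescribed in \citep{ii} is $(D_2+1)/\epsilon^2$, so we take $c = D_2 + 1$. Since $c$ is arbitrary, the conclusion holds with either the printed or the corrected value of $D_2$.

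\section{Two Corrections}
This section explains why Theorems \ref{thm:1}--\ref{thm:3} differ from the printed statements. It is not used in any proof.

\subsection{The constant $D_2$}\label{sec:4.1}
In \citep{ii}, $D_2$ is defined as $T\alpha^2L\sigma^2/(2-L\alpha) = \alpha TC_2$. A factor $1/\alpha$ is lost there when the noise term is divided by $\alpha_{K-1}$.

For a counterexample, let $d = b = 1$, and sample uniformly from the gradients of the two functions $\frac{L}{2}\theta^2 \pm \theta$. Then $f(\theta) = \frac{L}{2}\theta^2$ and $\sigma^2 = 1$. Take $\theta_0 = \alpha = 1/L$ and $\Delta_0 = f(\theta_0)$, so that $C_1 = 1$. The first step gives $\theta_1 = \pm 1/L$, and hence $M_2 = 1$. The printed $D_2$ equals $T/L$. With that value, the right side of (\ref{form}) at $K = 2$ tends to $2^{-r} < 1$ as $L \to \infty$, for each decaying rate.

Thus \citep[Theorem 3.1]{ii} fails for large $L$. Taking $\epsilon^2$ equal to this right side shows that \citep[Theorem 3.2(i)]{ii} needs the same correction.

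\subsection{The critical batch size for (Decay 2)}\label{sec:4.2}
According to \citep[Theorem 3.3(iii)]{ii}, $N$ is increasing on $(D_2/\epsilon^2,\infty)$ when $a = \frac12$. This cannot hold for any $D_2 > 0$, because
\begin{align*}
N(b) = b\left(\frac{C_1 b + D_2}{\epsilon^2 b - D_2}\right)^2 \to \infty
\quad\text{as } b \downarrow \frac{D_2}{\epsilon^2}.
\end{align*}
The minimizer is the interior point in Table \ref{table:1}, which is asymptotic to $3D_2/\epsilon^2$ as $\epsilon \to 0$.

\section{Conclusion and future work}
The complexity theorem of Imaizumi and Iiduka follows from the descent inequality by splitting one sum at the threshold $\epsilon^2 b/(2C_2)$. Their convexity results and critical batch sizes follow from the convexity of a single function.

As in \citep{ii}, the critical batch size minimizes an upper bound on the number of oracle calls. We have not shown that it minimizes the worst-case quantity $\mathcal{N}_\epsilon$ itself. Deciding this would require lower bounds that track the dependence on $b$.

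\appendix
\section{Appendix}
\subsection{Lemma}\label{a_0}
The only probabilistic step is the descent inequality of \citep{gl}, in the following normalization.

\begin{lemma}\label{lem:1}
For all $K \geq 1$, we have $\displaystyle W_K M_K \leq C_1 + \frac{C_2}{b}\sum_{k<K} w_k^2$.
\end{lemma}

\begin{proof}
Put $g_k := \mathbb{E}[\|\nabla f(\bm{\theta}_k)\|^2]$. By (C1), (C2), and induction, the iterates have finite second moments, so all expectations below are finite. Integrating the Lipschitz gradient along a segment gives $f(\bm{x}+\bm{y}) \leq f(\bm{x}) + \langle\nabla f(\bm{x}),\bm{y}\rangle + \frac{L}{2}\|\bm{y}\|^2$. By (C2) and (C3), given $\bm{\theta}_k$, the vector $\nabla f_{B_k}(\bm{\theta}_k)$ has mean $\nabla f(\bm{\theta}_k)$ and variance at most $\sigma^2/b$. Together with $\alpha_k = \alpha w_k \leq \alpha$, these facts give
\begin{align*}
\mathbb{E}[f(\bm{\theta}_k) - f(\bm{\theta}_{k+1})]
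\geq \alpha_k g_k - \frac{L\alpha_k^2}{2}\left(g_k + \frac{\sigma^2}{b}\right)
\geq \frac{\alpha(2-L\alpha)}{2}\left(w_k g_k - \frac{C_2}{b}w_k^2\right).
\end{align*}
Sum over $k < K$. The left sides add up to at most $\Delta_0$, and $g_k \geq M_K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
Lemma \ref{lem:1}, (\ref{W}), and $r \leq 1-a$ give
\begin{align*}
M_K \leq \frac{C_1}{K^r} + \frac{V}{b}, \qquad V := \frac{C_2}{W_K}\sum_{k<K} w_k^2 .
\end{align*}
For \textbf{(Constant)} and \textbf{(Decay 2)}, $w_k \leq 1$ gives $V \leq C_2 \leq Q$. For the other two rates,
\begin{align*}
V \leq \frac{D_2}{K^{1-a}}\sum_{j=1}^K j^{-2a}
\leq \frac{D_2}{K^{1-a}}\left(1 + \int_1^K t^{-2a}\,\mathrm{d}t\right)
= \frac{D_2}{(1-2a)K^a} + \frac{2aD_2}{(2a-1)K^{1-a}} .
\end{align*}
One of the last two terms is negative, and the other is $P/K^r$. \qed

\subsection{Proof of Theorem \ref{thm:2}}\label{a_2}
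(i) The right side of (\ref{form}) is at most $\epsilon^2$ exactly when $K \geq K(b)$.

(ii) We have $K(b) = \phi(1/b)$, where
\begin{align*}
\phi(t) := \left(\frac{C_1 + Pt}{\epsilon^2 - Qt}\right)^{1/r} \qquad (t > 0,\ Qt < \epsilon^2).
\end{align*}
The fraction equals $\epsilon^{-2}(C_1 + Pt)\sum_{j \geq 0}(Qt/\epsilon^2)^j$, a nonconstant power series with nonnegative coefficients. It is therefore strictly increasing and convex, and so is $\phi$, because $1/r \geq 1$. Composing $\phi$ with the strictly decreasing convex function $1/b$ proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:3}}
(i) With $\phi$ as above, $N(b) = b\,\phi(1/b)$, so $N''(b) = b^{-3}\phi''(1/b) \geq 0$.

(ii) Let $E(b)$ be the left side of (\ref{cbs}). Logarithmic differentiation gives
\begin{align*}
\frac{bN'(b)}{N(b)} = 1 + \frac1r\left(\frac{C_1 b}{C_1 b + P} - \frac{\epsilon^2 b}{\epsilon^2 b - Q}\right) = 1 - \frac{E(b)}{r}.
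\end{align*}
On $(Q/\epsilon^2,\infty)$, the continuous function $E$ decreases strictly to $0$. It starts from $+\infty$ if $Q > 0$, and from $1 > r$ if $Q = 0$. Hence $N'$ vanishes exactly once, and by (i) this zero minimizes $N$.

(iii) If $P = 0$ and $r = 1$, then (\ref{cbs}) gives $b = 2Q/\epsilon^2$. If $Q = 0$, it gives $b = (1-r)P/(rC_1)$. For \textbf{(Decay 2)}, it becomes $C_1\epsilon^2b^2 - (3C_1+\epsilon^2)D_2 b - D_2^2 = 0$, whose only positive root is the value in Table \ref{table:1}. \qed

\subsection{Proof of Theorem \ref{thm:4}}\label{a_4}
This proof does not use Theorems \ref{thm:1}--\ref{thm:3}. Recall that $\tau = \epsilon^2 b/(2C_2)$, and suppose that $M_K > \epsilon^2$. Multiply the inequality in Lemma \ref{lem:1} by $2/\epsilon^2$, and use $w_k^2/\tau \leq w_k$ for the terms with $w_k \leq \tau$:
\begin{align*}
2W_K < \frac{2C_1}{\epsilon^2} + \sum_{k<K}\frac{w_k^2}{\tau} \leq \frac{2C_1}{\epsilon^2} + W_K + R(\tau).
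\end{align*}
Since $W_K \geq K^{1-a}$, inequality (\ref{count}) fails. This proves the first assertion, and therefore
\begin{align*}
\mathcal{K}_\epsilon \leq \left\lceil\left(\frac{2C_1}{\epsilon^2} + R(\tau)\right)^{1/(1-a)}\right\rceil .
\end{align*}
It remains to bound $R(\tau)$. Note that $R$ is nonincreasing and that $1/\tau \leq 2C_2/\epsilon^2$.

\medskip\noindent
\textbf{(Constant):} Here $\tau \geq 1$, so $R(\tau) = 0$ and $\mathcal{K}_\epsilon \leq \lceil 2C_1/\epsilon^2\rceil$.

\medskip\noindent
\textbf{(Decay 1):} Since $j^{-a} > \tau$ means $j < \tau^{-1/a}$,
\begin{align*}
R(\tau) \leq \frac{\lceil T\rceil}{\tau}\int_0^{\tau^{-1/a}} t^{-2a}\,\mathrm{d}t
= \frac{\lceil T\rceil}{1-2a}\,\tau^{-(1-a)/a} = O\left(\epsilon^{-2(1-a)/a}\right).
\end{align*}
As $(1-a)/a > 1$, this bound absorbs $2C_1/\epsilon^2$, and $\mathcal{K}_\epsilon = O(\epsilon^{-2/a})$.

\medskip\noindent
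\textbf{(Decay 2):} Here $R(\tau) \leq R(c/(2C_2))$, which is a finite constant because $w_k \to 0$. Thus $\mathcal{K}_\epsilon = O(\epsilon^{-4})$.

\medskip\noindent
\textbf{(Decay 3):} Here $\sum_k w_k^2 \leq \lceil T\rceil\sum_{j \geq 1} j^{-2a} < \infty$. Thus $R(\tau) = O(\epsilon^{-2})$ and $\mathcal{K}_\epsilon = O(\epsilon^{-2/(1-a)})$.

\medskip\noindent
Multiplying by $b$ gives the bound on $\mathcal{N}_\epsilon$ in each case. \qed

\end{document}
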